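\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\brak}[1]{\langle\![#1]\!\rangle}
\newcommand{\cga}{\ensuremath{\mathsf{TLCGA}}}
\newcommand{\Agt}{\mathsf{Agt}}
\newcommand{\Sig}{\mathsf{Sig}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\obs}{\mathsf{obs}}
\newcommand{\dom}{\mathsf{Dom}}
\newcommand{\fac}{\mathcal{F}}
\newcommand{\gmod}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\ve}{\mathbf{e}}

\title{Coalitional goal assignments with public states and private signals:\\
a classification of the decidable families of coalitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
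We study the temporal logic of coalitional goal assignments (\cga) of Enqvist and Goranko in finite deterministic concurrent games where all players see the state, but learn about the actions played only through private signals. Strategies are pure, and goals refer to states only. The path-based and the play-based semantics of \cga{} are the two extreme cases of this setting, and both have decidable model checking.

We determine what happens between them, for every family $\fac$ of coalitions to which goals may be assigned. Truth is independent of the signals if and only if $\fac$ is laminar. Model checking is decidable if and only if each overlap component of $\fac$ is a single coalition, a pair of coalitions with exactly one common player, or a configuration of three coalitions that we call a bridge. For every other family, the truth of one fixed goal assignment is $\Sigma^0_1$-complete, on models with at most seven states. Nevertheless, finite-memory strategies suffice for all families. It follows that the family behind co-equilibria is the largest decidable one that treats the players symmetrically, while existence of a pure Nash equilibrium in this setting is undecidable for three players.
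\end{abstract}

\section{Introduction}
\label{sec:intro}

Logics for strategic reasoning, beginning with Coalition Logic \cite{Pauly} and $\mathsf{ATL}$ \cite{AHK}, describe what one coalition can enforce against the remaining players. The logic \cga{} of Enqvist and Goranko \cite{EG} speaks of many coalitions at once. Its operator $\brak{\gamma}$ takes a map $\gamma$ from coalitions to temporal goals and asserts that a single strategy profile serves them all: every coalition $C$ obtains $\gamma(C)$ provided its own members keep to the profile. Nash equilibria with qualitative objectives have this form, and so do protocols that must survive faulty participants. So do the \emph{co-equilibria} proposed in \cite{EG} as an alternative to Nash equilibria, where goals are given to the grand coalition and to the individual players.

When there are several goals, a player who notices a deviation needs to know who caused it, since this determines which goals still have to be defended. Accordingly, as observed in \cite{EG}, \cga{} has two different semantics even though the state is always public. In the \emph{path-based} semantics nobody sees the actions played, and in the \emph{play-based} semantics everybody sees all of them. Model checking is decidable for both. However, both give all players the same information, whereas a node in a network typically sees only its own links, and a trader only her own transactions. The usual game-theoretic model for this is \emph{private monitoring}: after each round, every player receives a private signal depending on the actions just played.

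One might expect private monitoring to be harmless here. The state is public, the goals mention only states, and the hidden past actions have no influence on what can happen next. We show that it is harmless only when the coalitions that have goals overlap in very restricted ways, and we find the exact boundary. Here are some instances of the classification.

\begin{center}
\begin{tabular}{l|l|l}
Coalitions with goals & Do signals matter? & Model checking\\ \hline
$\{1\},\dots,\{n\},\{1,\dots,n\}$ & no & decidable\\
$\{1,2\},\{2,3\}$ & yes & decidable\\
$\{1,2\},\{2,3\},\{3,4\}$ & yes & decidable\\
$\{1,2\},\{2,3\},\{3,4\},\{4,5\}$ & yes & undecidable\\
$\{1,2\},\{2,3\},\{1,3\}$ & yes & undecidable\\
$\{1,2,3\},\{1,2,4\}$ & yes & undecidable
\end{tabular}
\end{center}

\paragraph{Main contributions.}
All results concern finite deterministic models with public states, pure strategies, and goals evaluated on sequences of states. The family of coalitions is fixed, and the signals are part of the input. We prove:
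\begin{itemize}
\item that the signals never affect truth exactly when the family is laminar;
\item that model checking, with nested operators and arbitrary $\mathsf{LTL}$ goals, is decidable for the \emph{tame} families of Definition~\ref{def:tame};
\item that for every other family it is undecidable, already for one fixed \cga{} formula without nesting;
\item that for every family a true goal assignment has a finite-memory witness.
\end{itemize}

The proofs follow a finite relational structure that records the players' knowledge. Because states are public, this structure always maps homomorphically to its earlier versions. That gives finite memory. It also means that the players can always reuse an earlier way of acting, which obstructs the usual method of forcing them to simulate a Turing machine. In our undecidability proof they are instead given the opportunity to enlarge a grid of mutual uncertainty, and they win if they can spread the contraction of a given loop over it. For tame families only paths can grow, and long paths can be shortened.

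\paragraph{Related work and results.}
Games and strategic logics with a \emph{hidden state} are undecidable in general \cite{PR79,PR90}, and their decidable cases are largely governed by hierarchies of information \cite{FS,BMMRV}. Those results restrict who observes what. Here the signals are arbitrary, and the classification is by who shares a goal with whom.

Pure Nash equilibria with suitable objectives can be computed when actions are hidden from everyone \cite{BBMU}, when signals are public \cite{Bouyer}, and when players see the actions of their neighbours and exchange messages with them \cite{BT}. The undecidability result for private signals in \cite[Theorem 4]{Bouyer} uses a hidden state. The sensitivity of three-player equilibria to the observation of actions, and the better behaviour of two-player ones, are studied in \cite{GHPW}. Doomsday equilibria \cite{CDFR} use the same coalitions as co-equilibria and remain decidable under imperfect information.

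The closest setting is that of Berwanger and Ramanujam \cite{BR}, who announce in an extended abstract that deviator detection is decidable with public states and private monitoring. Their sketch rests on the idea that a finite hidden parameter gives rise to finitely many relevant states of knowledge. A goal assignment also has a finite hidden parameter, namely the coalition that keeps to the profile, and our results show that this alone does not yield decidability. We make no claim about deviator detection itself.

Several ideas are borrowed. Tracking knowledge up to homomorphic equivalence is due to Berwanger, Kaiser and Puchala \cite{BKP}; see also \cite{BMR}. Contractibility of loops was used to prove undecidability of asynchronous tasks in \cite{GK,HR}. For a recent undecidability result on synchronous Byzantine tasks, see \cite{Byz}. Grids represent homotopies as in \cite{BKLW}, our encodings are gadget replacements as in \cite{HN}, and our pumping argument follows the treatment of two-way automata in \cite{Shep}. Letting a sum of residues select an outcome is a device also used in \cite{EG}.

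\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} defines the models and the logic. Section~\ref{sec:main} states the main theorems, and Section~\ref{sec:appl} applies them. Section~\ref{sec:plans} introduces knowledge structures and treats finite memory and laminar families. Decidability is proved in Section~\ref{sec:tame} and undecidability in Section~\ref{sec:wild}. Section~\ref{sec:concl} concludes, and the appendix contains one topological argument.

\section{Preliminaries and background}
\label{sec:prelim}

\subsection{Monitored models, plays, strategies}

Let $\Agt$ be a fixed finite set of \textbf{players}. Its subsets are \textbf{coalitions}.

\begin{definition}
A \textbf{monitored model} $\gmod$ has a finite set $S$ of states, a valuation of the atomic propositions, and a finite non-empty set of actions for each player at each state. For each state $s$ and action profile $\zeta$ at $s$, it specifies an \textbf{outcome} $\out(s,\zeta)\in S$ and, for each player $a$, a \textbf{signal} $\obs_a(s,\zeta)$ from a finite set $\Sig$. These functions are given by explicit tables.
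\end{definition}

A \textbf{play} is a sequence $s_0\zeta_0s_1\zeta_1\dots$ with $s_{i+1}=\out(s_i,\zeta_i)$, and its \textbf{path} is $s_0s_1\dots$. A \textbf{history} is a prefix of a play ending in a state. The \textbf{view} of player $a$ on the history $s_0\zeta_0\dots s_n$ is
\[ s_0\ \obs_a(s_0,\zeta_0)\ s_1\ \dots\ \obs_a(s_{n-1},\zeta_{n-1})\ s_n . \]
A \textbf{strategy} maps views to available actions. It has \textbf{finite memory} if a finite automaton reading the view computes it. Adding a player's own actions to her view would change nothing below, since she can recompute them as long as she follows her strategy.

Given a strategy profile $\Sigma$, a play or history is \textbf{$C$-consistent} if the members of $C$ always act in it as $\Sigma$ prescribes. The other players are unrestricted. They can produce any one $C$-consistent play by strategies that just count rounds.

\subsection{Goal assignments and their semantics}

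State formulae are built from atomic propositions by Boolean connectives and the operator $\brak{\gamma}$. Here $\gamma$ is a \textbf{goal assignment}: it gives a \textbf{goal} $\gamma(C)$ to each coalition $C$ in its \textbf{support}, and the trivial goal to all other coalitions. In \cga{} goals have the forms $\mathsf X\varphi$, $\mathsf G\varphi$ and $\varphi\,\mathsf U\,\psi$, and $\mathsf F\varphi$ abbreviates $\top\,\mathsf U\,\varphi$. We write $\cga^*$ for the extension in which goals are arbitrary $\mathsf{LTL}$ formulae over state formulae.

A profile $\Sigma$ \textbf{witnesses} $\gamma$ at $s$ if, for every $C$, the path of every $C$-consistent play from $s$ satisfies $\gamma(C)$. We put $\gmod,s\Vdash\brak{\gamma}$ if there is a witness. Constant signals give the path-based semantics of \cite{EG}, and the signals $\obs_a(s,\zeta)=\zeta$ give the play-based semantics.

The goal of the empty coalition does not depend on the profile and can be checked separately. So, by a \textbf{family} we mean a set $\fac$ of non-empty coalitions. A formula is \textbf{over $\fac$} if all supports in it are subsets of $\fac$. \textbf{Model checking for $\fac$} asks whether a given $\cga^*$ formula over $\fac$ is true at a given state of a given monitored model. The \textbf{witness problem for $\fac$} is the special case of a formula $\brak{\gamma}$ whose goals are $\mathsf{LTL}$ formulae over atomic propositions. Labelling states with subformulae from the inside out reduces model checking to the witness problem.

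\section{Families of coalitions and the classification}
\label{sec:main}

Two coalitions \textbf{cross} if they intersect and neither contains the other. A family is \textbf{laminar} if no two of its members cross. The \textbf{overlap components} of a family are the connected components of its crossing relation.

\begin{definition}
\label{def:tame}
A \textbf{bridge} is a triple $(C,L,D)$ of coalitions, where $L=\{a,b\}$ has two members and
\[ a\in C\setminus D,\qquad b\in D,\qquad C\cap D\subseteq\{b\},\qquad C\not\subseteq L,\qquad D\not\subseteq L . \]
A family is \textbf{tame} if each of its overlap components consists of one coalition, of two coalitions with exactly one common player, or of the three coalitions of a bridge. Otherwise it is \textbf{wild}.
\end{definition}

There are two kinds of bridges, depending on whether $b\in C$. The smallest examples are $(\{1,2\},\{2,3\},\{3,4\})$ and $(\{1,2,3\},\{2,3\},\{3,4\})$.

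\begin{theorem}[Classification]
\label{thm:main}
Let $\fac$ be a family.
\begin{enumerate}
\item The truth of all $\cga^*$ formulae over $\fac$, in all monitored models, is independent of the signal functions if and only if $\fac$ is laminar.
\item If $\fac$ is tame, then model checking for $\fac$ is decidable. If moreover no component is a bridge, then each fixed formula can be checked in time polynomial in the model.
\item If $\fac$ is wild, then the witness problem for $\fac$ is $\Sigma^0_1$-complete. Hardness holds for a fixed goal assignment with one $\mathsf F$-goal and at most three $\mathsf G$-goals, on models with at most seven states.
\end{enumerate}
\end{theorem}

\begin{theorem}[Finite memory]
\label{thm:memory}
Over any family, a goal assignment that has a witness at a state of a monitored model has a finite-memory witness there. The witness problem is in $\Sigma^0_1$, and it is decidable when all goals have the form $\mathsf X\varphi$ or $\mathsf G\varphi$ with $\varphi$ propositional.
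\end{theorem}

Since a given finite-memory profile can be verified, the two theorems imply that for wild families the memory needed has no computable bound.

\section{Some applications}
\label{sec:appl}

\subsection{Co-equilibria and other symmetric solution concepts}

A co-equilibrium is a witness of a goal assignment supported by $\Agt$ and the singletons. This family is laminar. Hence, if a co-equilibrium exists under some monitoring, then one exists under every monitoring. No larger family that treats all players alike is even decidable.

\begin{corollary}
Let $\fac$ be invariant under all permutations of $\Agt$. Model checking for $\fac$ over monitored models is decidable if and only if every member of $\fac$ is a singleton or $\Agt$.
\end{corollary}

\begin{proof}
Such families are laminar, hence tame. Otherwise $\fac$ contains all coalitions of some size $k$ with $2\le k<|\Agt|$. Three of the $k$-element subsets of a $(k+1)$-element set cross pairwise, which cannot happen in a tame family.
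\end{proof}

\subsection{Nash equilibria}

Suppose there are at least two players, and each player $a$ has an $\mathsf{LTL}$ objective $\theta_a$. A profile is a \textbf{Nash equilibrium} if no player who loses its play can win by changing her strategy alone. As in \cite{EG}, this means that for some set $W$ of winners the profile witnesses the assignment of $\bigwedge_{a\in W}\theta_a$ to $\Agt$ and of $\neg\theta_a$ to $\Agt\setminus\{a\}$ for each $a\notin W$.

\begin{corollary}
\label{cor:nash}
For two players, existence of a pure Nash equilibrium in a monitored model is decidable and independent of the signals. For three players it is $\Sigma^0_1$-complete, already with one safety objective and two reachability objectives on the public states.
\end{corollary}

The first claim holds because every family on two players is laminar. The second is proved in Section~\ref{sec:nash}.

\section{Knowledge structures and plans}
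\label{sec:plans}

Fix a family $\fac$, a monitored model, and an instance $\gamma$ of the witness problem for $\fac$.

\subsection{Structures and their updates}

After a given sequence of states, we record for every $C\in\fac$ the combinations of views that its members may have if they have all kept to the profile.

\begin{definition}
A \textbf{$C$-tuple} is a function $t$ with domain $C$. A \textbf{structure} is a finite set $K$ of tuples with domains in $\fac$, closed under restriction to smaller members of $\fac$. The values $t(a)$ are its \textbf{$a$-vertices}, and vertices of different players are regarded as distinct. The set of domains of tuples in $K$ is $\dom(K)$.

A \textbf{homomorphism} maps $a$-vertices to $a$-vertices, for each $a$, and tuples to tuples. We write $K\to K'$ if there is one, and call $K,K'$ \textbf{equivalent} if also $K'\to K$. A structure is \textbf{flat} if it has at most one vertex per player. It is \textbf{connected} if it is non-empty and is not a disjoint union of two non-empty structures. The flat structure with a tuple for every member of $\fac$ is denoted by $\one$.
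\end{definition}

A \textbf{labelling} $\alpha$ of $K$ at a state $s$ gives each $a$-vertex an action of $a$ at $s$. For $s'\in S$, the \textbf{update} $K[\alpha,s']$ consists of the tuples
\[ a\mapsto\big(t(a),\obs_a(s,\zeta)\big)\qquad(a\in C), \]
where $t\in K$ is a $C$-tuple, $\zeta|_C=\alpha\circ t$ and $\out(s,\zeta)=s'$. It is a structure, and updates distribute over disjoint unions. Moreover:
\begin{description}
\item[(U1)] $K[\alpha,s']\to K$, by forgetting the signal.
\item[(U2)] If $f:K\to K'$ and $\alpha$ labels $K'$, then $K[\alpha\circ f,s']\to K'[\alpha,s']$, by $(v,y)\mapsto(f(v),y)$.
\end{description}

\begin{definition}
A \textbf{plan} at $s$ is a rooted graph, possibly infinite. Each node $x$ has a state $s_x$, a structure $K_x$, a labelling $\alpha_x$ of $K_x$ at $s_x$, and for each $s'\in S$ a successor $x\cdot s'$ with state $s'$. We require:
\begin{description}
\item[(P1)] The root has state $s$, and $\one$ maps to its structure.
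\item[(P2)] $K_x[\alpha_x,s']\to K_{x\cdot s'}$ for all $x$ and $s'$.
\item[(P3)] If $x_0x_1\dots$ is an infinite path from the root and $C\in\dom(K_{x_i})$ for all $i$, then $s_{x_0}s_{x_1}\dots$ satisfies $\gamma(C)$.
\end{description}
A plan is \textbf{exact} if it is a tree and the maps in (P1) and (P2) can be taken to be isomorphisms.
\end{definition}

\begin{proposition}
\label{prop:plans}
Every witness of $\gamma$ at $s$ yields an exact plan at $s$. Conversely, every plan at $s$ yields a witness. That witness has finite memory if the plan is finite, and ignores the signals if all structures in the plan are flat.
\end{proposition}

\begin{proof}
Given a witness $\Sigma$, take as nodes all finite sequences $\pi$ of states starting with $s$. The $C$-tuples of $K_\pi$ are the tuples of views of the members of $C$ on $C$-consistent histories with path $\pi$, and $\alpha_\pi$ is given by $\Sigma$. Exactness is immediate from the definition of the update. If $C$ occurs all along an infinite branch, then K\"onig's lemma gives a $C$-consistent play with that path. This proves (P3).

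Given a plan, fix homomorphisms for (P1) and (P2). Player $a$ stores the current node $x$, which the states determine, and an $a$-vertex $v$ of $K_x$ if there is one. She starts with the image of her vertex of $\one$. She plays $\alpha_x(v)$, or a default action if she has no vertex. On seeing the signal $y$ and the state $s'$, she moves to $x\cdot s'$ and to the image of $(v,y)$. If $(v,y)$ is not a vertex of the update, she takes a default vertex instead.

By induction along any $C$-consistent play, the vertices stored by the members of $C$ form a tuple of the current structure. So (P3) gives $\gamma(C)$. The last two claims are clear from the construction.
\end{proof}

\subsection{Finite memory}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
Replacing state subformulae by atoms, we may assume that $\gamma$ has no nesting. Take an exact plan. Condition (P3) is an $\omega$-regular property of the sequence of pairs $(s_{x_i},\dom(K_{x_i}))$. Take a deterministic parity automaton for it, accepting when the least priority seen infinitely often is even. Mark each node with its pair and with the automaton state reached after reading that pair.

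Call a node $x'$ a \emph{repeat} of a proper ancestor $x$ if they have the same mark, and the priority of $x$ is even and is least on the segment from $x$ to $x'$. Every infinite branch contains a repeat. On each branch, delete the first repeat $x'$ with its subtree, and redirect the edge entering $x'$ to an ancestor $x$ that it repeats. By K\"onig's lemma a finite graph remains. It satisfies (P2), because $K_{x'}\to K_x$ by (U1).

The marks along an infinite path of this graph still form the run of the automaton. Let $w$ have the least priority among the nodes visited infinitely often. Each return to $w$ uses a redirected edge whose segment, from $x$ to $x'$, contains $w$. The target $x$ of some such edge is visited infinitely often, and its priority is even and at most that of $w$. So the run is accepting. We have obtained a finite plan, hence a finite-memory witness.

Finite plans can be enumerated and verified, so the witness problem is in $\Sigma^0_1$. If all goals are $\mathsf X$- or $\mathsf G$-goals, then every violation occurs on a finite history. By compactness, if there is no witness then for some $n$ every profile allows a violation within $n$ rounds. This can be tested for each $n$, so the complement is in $\Sigma^0_1$ too.
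\end{proof}

\subsection{Laminar families}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Let $\fac$ be laminar and $K$ a structure. The maximal members of $\dom(K)$ are pairwise disjoint. Choose one tuple of $K$ for each of them and close under restriction. The result is a flat substructure of $K$ to which $K$ maps.

By (U2), replacing all structures in a plan by equivalent ones, with the labellings pulled back, gives a plan. Hence, if there is a witness, then there is one that ignores the signals, and it is a witness under all signal functions. Induction on formulae completes this direction.

For the converse we use the idea of \cite[Example 1]{EG}. Let $C,D\in\fac$ cross, with $c\in C\cap D$, $a\in C\setminus D$ and $b\in D\setminus C$. First $a$ and $b$ each choose a bit. If both choose $0$, the game enters a sink satisfying $p\wedge q$. Otherwise it enters a state $s'$, where $c$ chooses between a sink satisfying only $p$ and a sink satisfying only $q$. No atoms hold elsewhere. Assign $\mathsf Fp$ to $C$ and $\mathsf Fq$ to $D$.

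If actions are visible, there is a witness: $a$ and $b$ choose $0$, and $c$ chooses $p$ exactly when $a$ has chosen $0$. With constant signals there is none, since $s'$ is reached by both a $C$-consistent and a $D$-consistent history, and $c$ cannot distinguish them.
\end{proof}

\section{Decidability for tame families}
\label{sec:tame}

In this section $\fac$ is tame. We first describe all structures up to equivalence. There are infinitely many when $\fac$ has a bridge, so we then show that finitely many of them suffice for plans.

\subsection{Zigzags and a normal form}

A structure is \textbf{below} an overlap component $\mathcal O$ if each of its domains is contained in a member of $\mathcal O$.

\begin{lemma}
\label{lem:outside}
If $E\in\fac\setminus\mathcal O$ is contained in some member of $\mathcal O$, then every member of $\mathcal O$ contains $E$ or is disjoint from it.
\end{lemma}

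\begin{proof}
No member of $\mathcal O$ crosses $E$, so it suffices to show that none is contained in $E$. Suppose $X\subseteq E$ and $Y$ crosses $X$, where $X,Y\in\mathcal O$. Then $Y$ meets $E$, does not contain $E$, and does not cross $E$. Thus $Y\subseteq E$. So if $E$ contained one member of $\mathcal O$ it would contain them all, contrary to the assumption.
\end{proof}

Write each three-element component in one fixed way as a bridge $\beta=(C,L,D)$ with $L=\{a,b\}$. By Lemma~\ref{lem:outside}:
\begin{quote}
$(*)$\quad In a structure below $\beta$, each domain is one of $C$, $L$, $D$, $\{a\}$, $\{b\}$, or is a subset of $C\setminus L$ or of $D\setminus L$.
\end{quote}
The $L$-tuples of any structure $K$ form a bipartite graph on its $a$-vertices and $b$-vertices. A vertex of this graph is a \textbf{source} if it occurs in a $D$-tuple, and a \textbf{target} if it occurs in a $C$-tuple. Let $d_\beta(K)$ be the least length of a path from a source to a target, or $\infty$ if there is none. If $K\to K'$, then $d_\beta(K)\ge d_\beta(K')$. Sources are $b$-vertices, so a finite value of $d_\beta$ is always \textbf{admissible}, meaning that it is odd in case $b\notin C$.

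For admissible $d\ge0$, the \textbf{zigzag} $Z^\beta_d$, or just $Z_d$, consists of a path $v_0,\dots,v_d$ of $L$-tuples starting at a $b$-vertex, a $D$-tuple through $v_0$, a $C$-tuple through $v_d$, and their restrictions. The other vertices of the two end tuples are new. If $b\in C$, then the $C$-tuple contains a further edge $\{v_d,v_{d+1}\}$, which we call the \textbf{last edge}. Otherwise the last edge is $\{v_{d-1},v_d\}$. Clearly $d_\beta(Z_d)=d$, and $Z_d\to K$ whenever $d=d_\beta(K)$.

\begin{lemma}
\label{lem:fold}
Let $K$ be below $\beta$.
\begin{enumerate}
\item If $d\le d_\beta(K)$ is admissible, then $K\to Z_d$.
\item If $K$ is connected and $C,D\in\dom(K)$, then $d_\beta(K)$ is finite and $K$ is equivalent to $Z_{d_\beta(K)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For an $a$-vertex or $b$-vertex $v$, let $\delta(v)$ be its distance from the set of sources.

(1) Send $v$ to $v_{\delta(v)}$ if $\delta(v)<d$, and otherwise to the vertex of the same player in the last edge. Send the vertices of each other player to that player's only vertex in $Z_d$. The ends of an edge have distances that differ by one or are both infinite, so edges go to edges. Sources go to $v_0$. Targets have distance at least $d$, so they go into the $C$-tuple. By $(*)$, all tuples are preserved.

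(2) Let $W$ consist of the vertices with finite $\delta$ and the vertices of the players in $D\setminus L$. If $d_\beta(K)=\infty$, then by $(*)$ each tuple lies entirely inside or entirely outside $W$, with the $D$-tuples inside and the $C$-tuples outside. This contradicts connectedness. Now apply (1).
\end{proof}

\begin{proposition}[Normal form]
\label{prop:normal}
Every connected structure is equivalent to a connected flat structure or to a zigzag.
\end{proposition}

\begin{proof}
Let $K$ be connected. Distinct maximal members of $\dom(K)$ are disjoint or cross. So, by connectedness, they all lie in one component $\mathcal O$, and $K$ is below $\mathcal O$. If there is just one maximal domain, then $K$ is equivalent to one tuple with that domain, together with its restrictions. If $\mathcal O$ is a bridge $(C,L,D)$ and $C,D\in\dom(K)$, use Lemma~\ref{lem:fold}.

In the remaining cases $\dom(K)\cap\mathcal O=\{X,Y\}$, where $X$ and $Y$ cross and $X\cap Y=\{c\}$. By Lemma~\ref{lem:outside}, every other domain is $\{c\}$ or is contained in $X\setminus Y$ or in $Y\setminus X$. Some $c$-vertex occurs in both an $X$-tuple and a $Y$-tuple. Indeed, otherwise the vertices of the players in $X\setminus Y$, together with the $c$-vertices of the $X$-tuples, would be disconnected from the rest. These two tuples and their restrictions form a connected flat substructure to which $K$ maps.
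\end{proof}

\subsection{Shortening a labelled zigzag}

\begin{lemma}
\label{lem:pump}
From the model one can compute an odd number $B$ with the following property. For every zigzag $Z_d$ of a bridge $\beta$ and every labelling $\alpha$ of it, there are an admissible $e\le B$ and a labelling $\alpha'$ of $Z_e$, at the same state, such that for all $s'\in S$:
\begin{enumerate}
\item If $d_\beta(Z_e[\alpha',s'])$ is finite, then so is $d_\beta(Z_d[\alpha,s'])$.
\item If $Y$ is connected, has at most one $a$-vertex and at most one $b$-vertex, and maps to $Z_e[\alpha',s']$, then $Y$ maps to $Z_d[\alpha,s']$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0<i<d$ and $s'\in S$, consider the graph on $\{v_0,\dots,v_i\}\times\Sig$ given by the $L$-tuples of $Z_d[\alpha,s']$, with an extra node $\star$ joined to all sources. Connectivity in this graph partitions $(\{v_i\}\times\Sig)\cup\{\star\}$, which we identify with $\Sig\cup\{\star\}$. The \emph{summary} of $i$ consists of the player of $v_i$, the action $\alpha(v_i)$, and these partitions for all $s'$. The number of possible summaries has a computable bound $N$. Let $B>N$ be odd.

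If $d>B$, then two positions $0<i<j<d$ have the same summary. Join the \emph{left part} of $Z_d$, up to $v_i$, to its \emph{right part}, from $v_j$ on, identifying $v_i$ with $v_j$. This gives a shorter labelled zigzag. It suffices to check (1) and (2) for one such cut, since we can then repeat it.

For (1), all sources lie over $v_0$ and all targets lie over the right part. Whether $\star$ is connected to a target depends only on the update of the right part and on the partition induced at its first vertex by what lies to the left. The cut changes neither.

For (2), project the image of $Y$ to the shorter zigzag by (U1). The projection is connected. It cannot contain both edges at the joint, since their other ends are two vertices of one player. Hence it lies within the left part or within the right part. Both are labelled substructures of $Z_d$, so $Y$ maps to $Z_d[\alpha,s']$.
\end{proof}

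\subsection{Plans with bounded structures}

The \textbf{truncation} $K^*$ of a structure $K$ is the disjoint union of
\begin{itemize}
\item one copy of each connected flat structure, up to isomorphism, that maps to $K$, and
\item the zigzag $Z^\beta_{\min(d_\beta(K),B)}$, for each bridge $\beta$ with $d_\beta(K)<\infty$.
\end{itemize}
Let $\mathcal K$ be the finite set of all unions of this shape. Proposition~\ref{prop:normal} and Lemma~\ref{lem:fold}(1) give $K\to K^*$. The same lemma shows that $K\to K'$ implies $K^*\to K'^*$. Also $\dom(K^*)=\dom(K)$.

In general $K^*$ does not map back to $K$. Still, the players lose nothing by pretending that their structure is $K^*$, essentially because updates never decrease distances.

\begin{proposition}
\label{prop:trunc}
For every labelling $\alpha$ of $K$ there is a labelling $\alpha^*$ of $K^*$, at the same state, such that $K^*[\alpha^*,s']\to(K[\alpha,s'])^*$ for all $s'$.
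\end{proposition}

\begin{proof}
Write $K'=K[\alpha,s']$. We label each summand of $K^*$ separately. If the summand maps to $K$, pull $\alpha$ back to it. By (U2) its update maps to $K'$, hence to $K'^*$.

Otherwise the summand is $Z_B$, for a bridge $\beta=(C,L,D)$ with $B<d=d_\beta(K)<\infty$. Pull $\alpha$ back along $Z_d\to K$, keeping its name. Obtain $(Z_e,\alpha')$ from Lemma~\ref{lem:pump}, and pull $\alpha'$ back along $Z_B\to Z_e$ to define $\alpha^*$. Let $Y$ be a connected component of $Z_B[\alpha^*,s']$. Then $Y$ is below $\beta$, and
\[ Y\to Z_B,\qquad Y\to Z_e[\alpha',s'],\qquad Z_d[\alpha,s']\to K' . \]

Suppose $C,D\in\dom(Y)$. Then $d_\beta(Y)$ is finite by Lemma~\ref{lem:fold}(2), so $d_\beta(K')$ is finite by Lemma~\ref{lem:pump}(1). Thus $K'^*$ contains some $Z^\beta_{d'}$ with $d'\le B$, and $Y\to Z_B\to Z_{d'}$.

Otherwise, by Proposition~\ref{prop:normal}, $Y$ is equivalent to a structure $Y_0$ that is connected and flat, or is a zigzag of another bridge. In the latter case the members of that bridge have at least two players each, so they avoid $L$ by $(*)$. In both cases Lemma~\ref{lem:pump}(2) applies to $Y_0$, and $Y\to Y_0\to K'\to K'^*$.
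\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
In any plan, replace each $(K_x,\alpha_x)$ by $(K_x^*,\alpha_x^*)$. By Proposition~\ref{prop:trunc} and the properties of truncation, the result is a plan. So there is a witness if and only if there is a plan with all structures in $\mathcal K$.

Consider the following game of perfect information. The protagonist starts by choosing $K\in\mathcal K$ with $\one\to K$. At a position $(s,K)$ she chooses a labelling $\alpha$, her opponent chooses $s'$, and she chooses $K'\in\mathcal K$ with $K[\alpha,s']\to K'$. Play continues from $(s',K')$. She wins if the condition in (P3) holds for every $C$. She has a winning strategy exactly when there is a plan over $\mathcal K$. The arena is finite and the condition is $\omega$-regular, so the winner is computable \cite{BL}.

If there are no bridges, then $\mathcal K$ depends only on $\fac$, and every $K$ is equivalent to $K^*$, which is computable in polynomial time. Thus the arena can be built in polynomial time. Fixed goals give a fixed parity automaton, and parity games with a fixed number of priorities are solvable in polynomial time.
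\end{proof}

\section{Undecidability for wild families}
\label{sec:wild}

We find one of four configurations in every wild family and use it to encode grids as structures. We then build a model in which the players can enlarge their grid, but cannot get rid of it.

\subsection{Step 1: four obstructions}

\begin{lemma}
\label{lem:obstr}
Every wild family contains one of the following configurations.
\begin{description}
\item[(I)] Coalitions $L_1,L_2,A_1,A_2$, possibly with $L_1=L_2$, and distinct players $c,q_1,q_2$, such that $c,q_i\in L_i$, each $A_i$ meets $\{c,q_1,q_2\}$, and neither $A_i$ is contained in $L_1$, in $L_2$ or in $A_{3-i}$.
\item[(II)] Crossing coalitions $C_1,C_2$ with two common players $c,q$.
\item[(III)] Pairwise crossing $C_1,C_2,C_3$ with $C_1\cap C_2=\{c\}$ and $C_i\cap C_3=\{q_i\}$ for $i=1,2$, where $c,q_1,q_2$ are distinct.
\item[(IV)] Pairwise crossing $C_1,C_2,C_3$, any two of which intersect in $\{c\}$. Here we pick $q_i\in C_i\setminus\{c\}$ for $i=1,2$.
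\end{description}
\end{lemma}

\begin{proof}
Suppose that none occurs. Then crossing coalitions share exactly one player. No three coalitions cross pairwise, because the three shared players would be all distinct or all equal. It remains to show that a component with at least three members is a bridge.

Such a component has a member $Y$ crossing two members $X,X'$ that do not cross each other. Suppose first that $X\cap X'=\emptyset$. If $|Y|\ge3$, we get (I) with $L_1=L_2=Y$ and $\{A_1,A_2\}=\{X,X'\}$, using three players of $Y$ that include those shared with $X$ and $X'$. So $|Y|=2$, and $(X,Y,X')$ is a bridge. Suppose next that $X\subsetneq X'$. If $|X|\ge3$, we get (I) with $L_1=L_2=X$ and $\{A_1,A_2\}=\{X',Y\}$, using three players of $X$ that include the one shared with $Y$. So $|X|=2$, and $(X',X,Y)$ is a bridge.

Thus the component contains a bridge $(C,L,D)$. If it is larger, then a fourth coalition $E$ crosses one of $C,L,D$. We obtain (I) with $L_1=L$, where the three players are those of $L$ and some $q_2\in L_2\setminus L$, and $c\in L\cap L_2$.

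\emph{Case 1: $E$ meets $L$.} Each of $C,D,E$ meets $L$ and is not contained in it. At least two of them are maximal among the three, since $C$ and $D$ are incomparable and $E\not\supseteq C\cup D$. Take two maximal ones as $A_1,A_2$ and the remaining one as $L_2$.

\emph{Case 2: $E$ avoids $L$.} Let $L_2\in\{C,D\}$ cross $E$, and take $q_2\in E\cap L_2$. Let $A_1=E$, and let $A_2$ be the other one of $C,D$. Then $q_2\notin A_2$, because $C\cap D\subseteq L$, and $A_2\not\subseteq E$, because $A_2$ meets $L$. The remaining conditions are immediate.
\end{proof}

Fix one such configuration, and let $\fac_0$ be the set of its coalitions. It has at most four members, and none of them is $\Agt$. In the rest of this section, structures and plans are taken over $\fac_0$.

\subsection{Step 2: grids and their encoding}

A \textbf{board} is a finite set of \textbf{points} with two reflexive symmetric relations $\sim_1,\sim_2$ and two distinguished points $o_1,o_2$, its \textbf{poles}. Homomorphisms of boards preserve each relation and each pole. For $n\ge1$, the \textbf{grid} $Q_n$ is the board on $\{0,\dots,n\}^2$ with poles $(0,0)$ and $(n,n)$, where $u\sim_iu'$ if the $i$-th coordinates differ by at most one and the other coordinates are equal. The following is proved in the appendix.

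\begin{proposition}
\label{prop:grid}
It is $\Sigma^0_1$-hard to decide, given a board $H$, whether $Q_n\to H$ for some $n$.
\end{proposition}

An \textbf{$i$-line} of a board is a set $\{u,u'\}$ with $u\sim_iu'$, where $u=u'$ is allowed. A \textbf{flag} is a triple $(u,e_1,e_2)$ in which $e_i$ is an $i$-line containing $u$. The \textbf{polar flags} are $(o_j,\{o_j\},\{o_j\})$ for $j=1,2$.

A \textbf{template} is a tuple whose entries are \textbf{roles}, that is, the variables $\vu,\ve_1,\ve_2$ or constants. We write $C(c{:}\vu,q{:}\ve_1)$ for the $C$-tuple that gives the indicated roles to $c$ and $q$, and a default constant to each other member. In case (I), $\tau$ stands for $c{:}\vu,\,q_1{:}\ve_1,\,q_2{:}\ve_2$, restricted to the players in the coalition. The symbols $\kappa_1,\kappa_2$ are constants.

\begin{center}
\small
\begin{tabular}{c|l|l|l}
 & Link templates & Templates of pole 1 & Templates of pole 2\\ \hline
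(I) & $L_1(\tau)$, $L_2(\tau)$ & $A_1(\tau)$ & $A_2(\tau)$\\
(II) & $C_i(c{:}\vu,q{:}\ve_i)$, $i=1,2$ & $C_2(c{:}\kappa_1,q{:}\ve_1)$ & $C_1(c{:}\kappa_2,q{:}\ve_2)$\\
(III) & $C_i(c{:}\vu,q_i{:}\ve_i)$, $i=1,2$ & $C_3(q_1{:}\ve_1,q_2{:}\kappa_2)$ & $C_3(q_1{:}\kappa_1,q_2{:}\ve_2)$\\
(IV) & $C_i(c{:}\vu,q_i{:}\ve_i)$, $i=1,2$ & $C_1(c{:}\kappa_1,q_1{:}\ve_1)$, $C_3(c{:}\kappa_1)$ & $C_2(c{:}\kappa_2,q_2{:}\ve_2)$, $C_3(c{:}\kappa_2)$
\end{tabular}
\end{center}

The \textbf{instance} of a template at a flag is obtained by substituting the components of the flag for the variables. Vertices remain tagged with their roles. For a board $G$, let $\Lambda G$ consist of the instances of the link templates at all flags, and of the templates of each pole at its polar flag.

This is a structure. In cases (II)--(IV) there are no proper restrictions. In case (I) a proper restriction has domain $L_1$ or $L_2$, so it is a link instance. We have $\dom(\Lambda G)=\fac_0$. A homomorphism $m:G\to G'$ induces $\Lambda m:\Lambda G\to\Lambda G'$, by applying $m$ to points and lines. Finally, $\Lambda Q_n$ is connected: the link instances connect all points and lines, and the pole instances are attached to them.

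\begin{lemma}[Rigidity]
\label{lem:rigid}
Every homomorphism $f:\Lambda Q_n\to\Lambda G$ preserves roles. Its restriction $m$ to points is a homomorphism $Q_n\to G$, and $m[e]\subseteq f(e)$ for every line $e$.
\end{lemma}

\begin{proof}
In case (I) every player has at most one role. In case (II), points are the only $c$-vertices that occur in both a $C_1$-tuple and a $C_2$-tuple, so points go to points. The link instances then fix the roles of the lines, and the pole instances fix those of $\kappa_1,\kappa_2$. In case (III), $C_1$ and $C_2$ have one template each, which fixes the roles of points and lines, and the pole instances fix the rest. In case (IV) only $c$ has several roles. Its vertices with roles $\vu,\kappa_1,\kappa_2$ occur with the sets of domains $\{C_1,C_2\}$, $\{C_1,C_3\}$, $\{C_2,C_3\}$ respectively, and these sets are incomparable.

Hence $f$ maps each instance of a template to an instance of the same template. If $u\in e$, then some link instance contains both, so $m(u)\in f(e)$. In particular, $m$ preserves both relations. Some template of pole $j$ contains a variable. So either $m(o_j)=o_j$ directly, or $m(o_j)\in f(\{o_j\})=\{o_j\}$.
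\end{proof}

\subsection{Step 3: enlarging the grid}

The players will announce which columns and rows of their grid they consider to be the last ones, by naming a vertex of $\Lambda Q_1$. Their signals, taken from $\Lambda Q_2$, will split those columns and rows in two.

Let $r:Q_2\to Q_1$ apply $x\mapsto\min(x,1)$ to both coordinates. A vertex $y$ of $\Lambda Q_2$ \textbf{fits} a vertex $w$ of $\Lambda Q_1$ if they have the same player and role, and moreover $r(y)=w$ in the case of points, and $r[y]\subseteq w$ in the case of lines. For $f:K\to\Lambda Q_1$, let $K\otimes f$ consist of the tuples $a\mapsto(t(a),\rho(a))$, where $t\in K$ and $\rho\in\Lambda Q_2$ have the same domain and each $\rho(a)$ fits $f(t(a))$.

\begin{lemma}[Growth]
\label{lem:growth}
Let $n\ge1$.
\begin{enumerate}
\item For every $f:\Lambda Q_n\to\Lambda Q_1$, we have $\Lambda Q_{n+1}\to\Lambda Q_n\otimes f$.
\item For some $f:\Lambda Q_n\to\Lambda Q_1$, we have $\Lambda Q_n\otimes f\to\Lambda Q_{n+1}$.
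\end{enumerate}
\end{lemma}

\begin{proof}
(1) Take $m:Q_n\to Q_1$ from Lemma~\ref{lem:rigid}. Each relation of a grid keeps one coordinate fixed, so $m=m_1\times m_2$, where $m_i(0)=0$ and $m_i(n)=1$. Let $p:Q_{n+1}\to Q_n$ apply $x\mapsto\min(x,n)$ to both coordinates. Let $l=l_1\times l_2:Q_{n+1}\to Q_2$, where $l_i$ extends $m_i$ by $l_i(n+1)=2$. These are homomorphisms, and $r\circ l=m\circ p$. Thus $l(u)$ fits $f(p(u))$ for every point $u$. For every line $e$ we have $r[l[e]]=m[p[e]]\subseteq f(p[e])$. So $(\Lambda p,\Lambda l)$ is the required homomorphism.

(2) Let $m$ send the coordinate $n$ to $1$ and smaller coordinates to $0$, and put $f=\Lambda m$. A pair of points $(u,y)$ with $m(u)=r(y)$ has, in each coordinate, one of the forms $(x,0)$ with $x<n$, $(n,1)$, or $(n,2)$. Sending these to $x$, $n$ and $n+1$ respectively defines a point $\iota(u,y)$ of $Q_{n+1}$. If $u\sim_iu'$ and $y\sim_iy'$, then $\iota(u,y)\sim_i\iota(u',y')$. Also $\iota(o_j,o_j)=o_j$.

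Send a pair $(e,e')$ of $i$-lines with $r[e']\subseteq m[e]$ to
\[ \{\iota(u,y)\mid u\in e,\ y\in e',\ m(u)=r(y)\}. \]
This is a non-empty set of pairwise $\sim_i$-related points of a grid, hence an $i$-line. Send a pair of equal constants to that constant.

Every tuple of $\Lambda Q_n\otimes f$ is a pair of instances of one template. For a link template, the image of its pair of points lies on the images of its pairs of lines, so the image is a link instance. For a pole template, the image is the instance at the polar flag.
\end{proof}

\subsection{Step 4: the model}

Given a board $H$, we define a monitored model $\gmod_H$. List $\fac_0$ as $E_0,\dots,E_{k-1}$. The states are $s_0,s_1$ and the sinks $z,z_0,\dots,z_{k-1}$, so there are at most seven. Put
\[ M_0=\one,\qquad R_0=\Lambda Q_1,\qquad M_1=\Lambda Q_1\sqcup\Lambda H,\qquad R_1=\Lambda Q_2 . \]
Every $a$-vertex of $R_0$ is declared to fit the $a$-vertex of $M_0$. Between $R_1$ and $M_1$ we use the relation from Step 3, and nothing fits a vertex of $\Lambda H$.

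At $s_i$, player $a$ has three disjoint kinds of actions: \textbf{messages}, which are the $a$-vertices of $M_i$; tuples of $R_i$; and residues modulo $k$. Given an action profile $\zeta$, let $P$ be the set of players who play messages.
\begin{itemize}
\item Suppose that $P\in\fac_0$, that all other players play the same $P$-tuple $\rho\in R_i$, and that $\rho(a)$ fits $\zeta(a)$ for all $a\in P$. Then the outcome is $s_1$, and each $a\in P$ receives the signal $\rho(a)$.
\item Otherwise, let $j$ be the sum of the residues played, the empty sum being $0$. The outcome is $z_j$ if $\zeta|_{E_j}\notin M_i$, and $z$ if $\zeta|_{E_j}\in M_i$.
\end{itemize}
All other signals are blank, and at a sink each player has one action. For a structure $K$ with a labelling $\alpha$ at $s_i$, we have:
\begin{description}
\item[(M1)] $E_j\in\dom(K[\alpha,z_j])$ if and only if $\alpha\circ t\notin M_i$ for some $E_j$-tuple $t\in K$.
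\item[(M2)] If $\alpha$ is a homomorphism $K\to M_i$, then $K[\alpha,s_1]$ consists of the tuples $a\mapsto(t(a),\rho(a))$, where $t\in K$ and $\rho\in R_i$ have the same domain and each $\rho(a)$ fits $\alpha(t(a))$.
\end{description}
For (M1), note that $E_j\ne\Agt$, so the players outside $E_j$ can play residues that make the sum $j$. For (M2), let $t$ be a $C$-tuple. The players outside $C$ can produce any fitting $\rho$ by all playing it. Conversely, if the members of $C$ play $\alpha\circ t$ and the outcome is $s_1$, then $P\supseteq C$, and the restriction to $C$ of the tuple played belongs to $R_i$.

Let $\mathit{ok}$ hold exactly at the sinks other than $z_0$, and let $\mathit{bad}_j$ hold exactly at $z_j$. The goal assignment, which does not depend on $H$, is
\[ \gamma(E_0)=\mathsf F\,\mathit{ok},\qquad \gamma(E_j)=\mathsf G\,\neg\mathit{bad}_j\quad(0<j<k). \]

\subsection{Final step: correctness of the reduction}

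\begin{proposition}
\label{prop:red}
$\gmod_H,s_0\Vdash\brak{\gamma}$ if and only if $Q_n\to H$ for some $n$.
\end{proposition}

\begin{proof}
\textbf{Right to left.} Let $h:Q_n\to H$. We build a plan. Its root has structure $\one$, labelled by the identity. Following $s_1$ from the root, we pass through nodes $x_1,\dots,x_n$, where $x_i$ has structure $\Lambda Q_i$. For $i<n$, label $x_i$ by the homomorphism from Lemma~\ref{lem:growth}(2). Label $x_n$ by $\Lambda h$. By (M2), condition (P2) holds along this chain.

Complete the plan with new nodes carrying the exact updates and arbitrary labellings. The update of $x_n$ for $s_1$ is empty, since nothing fits a vertex of $\Lambda H$. So every infinite path with non-empty structures enters a sink and stays there. By (M1), if $E_j$ occurs all along the path, then this sink is not $z_j$. Thus (P3) holds.

\textbf{Left to right.} Suppose there is a witness, but no grid maps to $H$. In the exact plan of the witness, let $K_n$ and $\alpha_n$ belong to the node $s_0s_1^n$. No $E_j$-consistent history reaches $z_j$. So, by (M1), $\alpha_0$ is a homomorphism to $M_0$, and every later $\alpha_n$ is a homomorphism to $M_1$. By (M2), $K_1$ is isomorphic to $\Lambda Q_1$.

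We show by induction that $\Lambda Q_n\to K_n$ for all $n\ge1$. Let $g:\Lambda Q_n\to K_n$ and $f=\alpha_n\circ g$. Since $\Lambda Q_n$ is connected, $f$ maps into $\Lambda Q_1$ or into $\Lambda H$. The latter is excluded by Lemma~\ref{lem:rigid}. Now Lemma~\ref{lem:growth}(1), (M2) and (U2) give
\[ \Lambda Q_{n+1}\to\Lambda Q_n\otimes f=(\Lambda Q_n)[f,s_1]\to K_n[\alpha_n,s_1]\cong K_{n+1}. \]
Therefore $E_0\in\dom(K_n)$ for all $n$. By (P3) the path $s_0s_1^\omega$ satisfies $\mathsf F\,\mathit{ok}$, which is false.
\end{proof}

Theorem~\ref{thm:main}(3) follows from Propositions~\ref{prop:grid} and~\ref{prop:red}, with the upper bound from Theorem~\ref{thm:memory}.

\subsection{Three-player Nash equilibria}
\label{sec:nash}

\begin{proof}[Proof of Corollary~\ref{cor:nash}]
Membership in $\Sigma^0_1$ follows from Theorem~\ref{thm:memory}. For hardness, let $\Agt=\{0,1,2\}$ and $E_j=\Agt\setminus\{j\}$, which is a configuration (III). In $\gmod_H$, give player $j$ the objective $\neg\gamma(E_j)$. Every play has at most one winner. A witness of $\gamma$ is a Nash equilibrium, since no player can win by deviating from it.

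Conversely, take a Nash equilibrium. Suppose that some player does not play her message at $s_0$. Then each other player $j$ can reach $z_j$ at once, by playing a suitable residue. At least one of these two players is losing, so we have a contradiction. Hence all three play messages, the outcome is $z$, and all lose. The equilibrium condition now says precisely that the profile witnesses $\gamma$. Apply Propositions~\ref{prop:red} and~\ref{prop:grid}.
\end{proof}

\section{Concluding remarks}
\label{sec:concl}

With public states and pure strategies, the way the coalitions overlap determines both whether monitoring matters and whether model checking under arbitrary private signals is decidable. The classification gives a new argument for co-equilibria: their existence does not depend on what the players can see of each other's actions.

Several questions remain. We have not determined the complexity of model checking for families with bridges. Our lower bound lets the input choose the signals, so a classification for fixed networks of observation is a separate problem. Finally, randomised strategies and probabilistic goals would need a different method, since homomorphisms of structures do not preserve probabilities.

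\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:grid}}

We use two classical facts \cite[Chapters 11 and 12]{Rotman}. By the Novikov--Boone construction, there is a finitely presented group to whose word problem the halting problem many-one reduces. Also, every finitely presented group is the edge-path group of a finite simplicial complex. Hence there is a finite complex $\Delta$ with a vertex $o$ for which null-homotopy of loops at $o$ is $\Sigma^0_1$-hard.

Write $p\approx p'$ for vertices that are equal or adjacent. A loop is a sequence of vertices from $o$ to $o$ whose consecutive entries are related by $\approx$. Homotopy is generated by the moves $pp\leftrightarrow p$, and $pp'p''\leftrightarrow pp''$ whenever $\{p,p',p''\}$ is a simplex.

Replace $\Delta$ by its barycentric subdivision. The vertices are now the old simplices, $\approx$ is comparability, and pairwise comparable vertices span a simplex. Then every closed walk $p_1p_2p_3p_4p_1$ is null-homotopic. Indeed, if $p_1\approx p_3$ or $p_2\approx p_4$, it is filled by two simplices. Otherwise, up to rotation, both $p_1$ and $p_3$ are contained in both $p_2$ and $p_4$, and the vertex $p_2\cap p_4$ is comparable to all four.

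Given a loop, pad it to a loop $\ell=\ell_0\dots\ell_h$ with $h\ge3$ and $\ell_0=\ell_1=\ell_{h-1}=\ell_h=o$. The points of the board $H$ are the triples $(i,j,p)$, where $0\le i\le h$, $0\le j\le2$ and $p$ is a vertex, such that
\[ p=\ell_i\ \text{ if } j=0,\qquad\quad p=o\ \text{ if } j=2\text{ or } i\in\{0,h\}. \]
Put $(i,j,p)\sim_1(i',j',p')$ if $|i-i'|\le1$, $j=j'$ and $p\approx p'$. Put $(i,j,p)\sim_2(i',j',p')$ if $i=i'$, $|j-j'|\le1$ and $p\approx p'$. The poles are $(0,0,o)$ and $(h,2,o)$. We show that some grid maps to $H$ if and only if $\ell$ is null-homotopic.

\textbf{Left to right.} Under a homomorphism $Q_n\to H$, the component $i$ is constant on columns, and $j$ is constant on rows. The poles force $i=0$ on the left side, $i=h$ on the right side, $j=0$ on the bottom and $j=2$ on the top. So the component $p$ equals $o$ on three sides. On the bottom it reads $\ell_{i_0}\dots\ell_{i_n}$, where $i_0,\dots,i_n$ is a walk from $0$ to $h$ in an interval. This loop is homotopic to $\ell$. The image of every unit square is null-homotopic, hence so is $\ell$.

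\textbf{Right to left.} An \emph{array} is a matrix of vertices in which horizontal and vertical neighbours are related by $\approx$, and the first and last columns are constantly $o$. A \emph{stuttering} of a loop is obtained by repeating some of its entries. Call two loops \emph{linked} if they have stutterings that are the bottom and top rows of an array.

This relation is reflexive and symmetric. It is transitive, since two stutterings of one loop have a common stuttering, so that two arrays can be stacked after duplicating columns. Loops differing by one move are linked: use a single row for $pp\leftrightarrow p$, and the rows $\dots pp'p''\dots$ and $\dots ppp''\dots$ for the other move. Thus, if $\ell$ is null-homotopic, then $\ell_1\dots\ell_{h-1}$ is linked to the constant loop.

Take such an array. Add a constant column on each side, for $\ell_0$ and $\ell_h$, and two constant rows on top. Give the index $i$ to each column whose bottom entry is one of the repetitions of $\ell_i$. Give the index $0$ to the bottom row, $2$ to the top row, and $1$ to all other rows. Duplicate rows or columns, with their indices, until the array is square. The entries and their indices now define a homomorphism from a grid to $H$. \qed

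\end{document}
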